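# Irreversibility and Minimal Time under Positivity Constraints in Population Dynamics with Age, Inherited Size and Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear diffusive population with maximal age $A$ and maximal size $S$. The control acts in a non-dense part of the habitat, on a box of ages and sizes that every newborn able to mature crosses before maturity. We ask which steady states can be joined by a non-negative trajectory, and how fast. For steady states maintained by stocking or by a bounded harvesting effort, we give a necessary and sufficient condition. We also determine the minimal time up to an additive constant that depends only on the geometry, the age of maturity and the bound on the effort.

We then consider product birth kernels for which a parent of size $\hat s$ produces exactly the sizes below $\theta(\hat s)$, where $\theta$ is an increasing contraction. If $\theta(S)+A>S$, any two stocked steady states with births can be joined. If $\theta(S)+A\le S$ and fertility is low, there are arbitrarily close steady states that can be joined in one direction only. In that regime, the time needed to divide a steady population by a large factor can be dictated by a single extreme lineage, however fast the free system decays.

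**Key words.** Population dynamics, positivity constraints, steady states, minimal time.

## 1. Introduction and main results

In a population structured by age alone, all newborns are alike. Once size is added, a newborn can resemble its parent, and the population can remember its distant past. We show that this memory, which is harmless for null controllability, decides whether one steady state can be turned into another without the density becoming negative.

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected open set. Put $R=(0,A)\times(0,S)$ and $K=L^2(\Omega\times R)$. We consider Webb's model [15], with the control introduced by Simporé and Biccari [13]:

$$
\begin{cases}
\partial_ty+\partial_ay+\partial_sy-\Delta y+(\mu_1(a)+\mu_2(s))y=mu &\text{in }\Omega\times R\times(0,T),\\
\partial_\nu y=0&\text{on }\partial\Omega\times R\times(0,T),\\
y(x,0,s,t)=\displaystyle\int_R\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,da\,d\hat s,\\
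y(x,a,0,t)=0,\qquad y(\cdot,0)=y_0.
\end{cases}\tag{1.1}
$$

Here $m$ is the indicator function of $Q_1=\omega\times\mathcal O$, where $\mathcal O=(a_1,a_2)\times(s_1,s_2)\subset R$. We make the following assumptions.

**(H1)** The rates $\mu_1\in L^1_{loc}([0,A))$ and $\mu_2\in L^1_{loc}([0,S))$ are non-negative. Their integrals may be infinite.

**(H2)** The kernel $\beta$ is continuous and non-negative on $[0,A]\times[0,S]^2$. It vanishes for $a\le\hat a$, where $0<\hat a<\min\{A,S\}$.

**(H3)** The set $\omega\subset\Omega$ is open, non-empty and not dense in $\Omega$, and
$$\max\{s_1,\ a_1+S-s_2\}<\min\{a_2,\hat a\}.$$

The last inequality is the geometric condition of [12, Theorem I.1] for unit growth speed. It follows from the condition of [13, Theorem 1.1].

The number $\sigma=s-a$ is constant during the life of an individual, and we call it the *cohort*. A positive $\sigma$ is the size at birth. Only the *maturing* cohorts $\sigma<S-\hat a$ reach ages above $\hat a$. The cohort $\sigma$ is controlled at the ages
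$$I(\sigma)=(a_1,a_2)\cap(s_1-\sigma,s_2-\sigma).$$
With $a_3=\min\{a_2,\hat a\}$, assumption (H3) gives, for $0\le\sigma\le S-\hat a$,
$$
|I(\sigma)\cap(0,\hat a)|\ \ge\ \ell:=\min\{a_3-a_1,\ a_3-s_1,\ \hat a-a_1-S+s_2,\ s_2-s_1\}>0.\tag{1.2}
$$

**Definition 1.1.** Let $\kappa\ge0$.

- $\mathcal S_\kappa$ is the set of non-negative $g\in L^\infty(\Omega\times R)$ that are stationary solutions of (1.1) for a control $u_g\in L^\infty(Q_1)$ with $u_g\ge-\kappa g$. Thus $\kappa$ bounds the harvesting effort, and $\mathcal S_0$ consists of the states maintained by stocking, as in [13].
- $T_{\min}(y_0,g)\in[0,\infty]$ is the infimum of the times $T$ for which some $u\in L^\infty(Q_1\times(0,T))$ gives $y\ge0$ and $y(T)=g$.

Let $\mathbf U_k$ be the semigroup of (1.1) under the feedback $u=-ky$, and let $\mathbf U=\mathbf U_0$. The limit $\mathbf U_\infty(t)=\lim_{k\to\infty}\mathbf U_k(t)$ describes the population that has never entered $Q_1$. Put
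$$
\tau(y_0,g)=\inf\{t>0:\ \mathbf U_\infty(t)y_0\le g\}.
$$
Finally, $\bar f$ denotes the mean of $f$ over $\Omega$, and $\mathbf V$ is the uncontrolled semigroup of the model without the space variable.

Our first result holds for all birth kernels satisfying (H2).

**Theorem 1.1.** *Assume (H1)–(H3) and let $\kappa\ge0$. There is a constant $C_0$, depending only on $\Omega,\omega,A,\ell,\kappa$, such that*
$$
\tau(g_0,g_1)\le T_{\min}(g_0,g_1)\le\tau(g_0,g_1)+C_0\qquad\text{for all } g_0,g_1\in\mathcal S_\kappa.\tag{1.3}
$$
*Moreover, $T_{\min}(g_0,g_1)<\infty$ if and only if*
$$
\mathbf V(t)\bar g_0\le C\,\bar g_1\quad\text{for some } t\ge0 \text{ and } C>0.\tag{1.4}
$$
*The lower bound and the necessity of (1.4) remain true for $L^2$ controls.*

In particular, every state in $\mathcal S_\kappa$ can be reached from extinction within the same time. To see what (1.4) means, we let the size of the parent limit the size of its offspring.

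**(H4)** We have $\beta(a,\hat s,s)=p(a)\phi(\hat s,s)$, with $p$ and $\phi$ continuous and non-negative. The function $p$ is positive on $(\hat a,A)$, and $\phi(\hat s,s)>0$ if and only if $s<\theta(\hat s)$. Here $\theta:[0,S]\to[0,S]$ is strictly increasing, with Lipschitz constant less than $1$.

The offspring of the cohort $\sigma$ then have sizes below
$$F(\sigma)=\theta(\min\{\sigma+A,S\}).$$
The contraction $F$ has a unique fixed point $\sigma_*>0$. We have $\sigma_*\le S-A$ exactly when $\theta(S)+A\le S$. In that case even the largest newborns reach the maximal age no later than the maximal size.

**Definition 1.2.** A state $g\in\mathcal S_0$ is *fertile* if its births are not identically zero. When $\theta(S)+A\le S$, a fertile state is called

- *low* if $u_g=0$ on the cohorts $\sigma_*-\delta<\sigma<S-\hat a$, for some $\delta>0$;
- *high* if $u_g\not\equiv0$ on the cohorts $\sigma_*<\sigma<S-\hat a$.

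**Theorem 1.2.** *Assume (H1)–(H4), and let $g_0,g_1\in\mathcal S_0$ be fertile.*

1. *If $\theta(S)+A>S$, then $T_{\min}(g_0,g_1)<\infty$.*
2. *If $\theta(S)+A\le S$, then $T_{\min}(g_0,g_1)<\infty$ whenever $g_0$ is low or $g_1$ is high. If $g_0$ is high and $g_1$ is low, then $T_{\min}(g_0,g_1)=\infty$.*

**Remark 1.1.** Suppose that $\theta(S)+A\le S$ and $\|\beta\|_\infty AS<1$. Then $\mathbf U$ is exponentially stable in $L^\infty$, so every non-negative $u\in L^\infty(Q_1)$ maintains the state $\int_0^\infty\mathbf U(t)mu\,dt$. By (1.2), there exist a low state $g_1$ and a high state $g_0$.

For every $\varepsilon>0$, one can go from $g_1$ to $g_1+\varepsilon g_0$ in any time greater than $C_0$, but one can never return. Without the sign constraint, both transfers can be done in time $2A$ (Proposition 3.2).

Our last result gives the time needed to divide a steady population by a large number. It involves two rates. The first is
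$$
\rho_\infty=-\lim_{t\to\infty}\tfrac1t\log\|\mathbf U_\infty(t)\|_{\mathcal L(K)}.
$$
The second is defined when $\sigma_*\le S-A$. Let $H_k(r)=e^{r(\Delta-k\mathbf 1_\omega)}$ with Neumann conditions, let $H_\infty(r)=\lim_kH_k(r)$, and let $\ell_*=|I(\sigma_*)|$. With $\operatorname{spr}$ denoting the spectral radius in $L^2(\Omega)$, put
$$
E=e^{(A-\ell_*)\Delta}H_\infty(\ell_*),\qquad \rho_*=-\tfrac1A\log\operatorname{spr}(E).
$$
This is the rate at which total harvesting in $Q_1$ destroys the lineage whose members are all born with size $\sigma_*$ and all reproduce at age $A$.

**Theorem 1.3.** *Assume (H1)–(H4), and let $g\in\mathcal S_0$ be fertile. With the convention $1/\infty=0$,*
$$
\lim_{M\to\infty}\frac{T_{\min}(Mg,g)}{\log M}=
\begin{cases}
1/\rho_\infty&\text{if }\theta(S)+A>S,\text{ or if $g$ is high},\\[2pt]
1/\min\{\rho_\infty,\rho_*\}&\text{if $g$ is low}.
\end{cases}
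$$
*The rates that appear are positive, and $\rho_*$ is finite.*

**Remark 1.2.** The rate $\rho_*$ depends only on $\Omega,\omega,A,\ell_*$. Replace $\beta$ by $\varepsilon\beta$ and let $\varepsilon\to0$. Then $\|\mathbf U(A)\|=O(\varepsilon)$, so the free system decays arbitrarily fast and $\rho_\infty\to\infty$. Yet for each small $\varepsilon$, dividing a low state by $M$ takes a time equivalent to $\log M/\rho_*$.

**Remark 1.3.** Theorem 4.1 of the arXiv text [13] asserts that two steady states can be joined if both are bounded below on some set $\Omega\times[0,a^*]\times[s_1^*,s_2^*]$. Under (H4), any two fertile states have this property, by Lemma 4.1(iii). The assertion therefore needs a further hypothesis. A counterexample is given by
$$
A=2,\quad \hat a=1,\quad S=5,\quad \beta=10^{-2}(a-1)_+(\hat s/2-s)_+,\quad \mathcal O=(\tfrac14,\tfrac34)\times(\tfrac14,\tfrac{19}4),
$$
with $u_{g_0}=1$ and $u_{g_1}=\mathbf 1_{\{0<s-a<1\}}$. A lower bound on the whole of $Q_1$, which is what the staircase argument needs, is sufficient (Remark 3.1).

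Controllability with positivity for age-structured diffusive populations goes back to Ainseba and Aniţa [1, 2]. Hegoburu, Magal and Tucsnak [7] treated the model without diffusion. Maity, Tucsnak and Zuazua [10] joined steady states satisfying a lower bound, with controls localized in age and space. The null controllability of age-size models is studied in [12, 13, 14].

For the heat equation, Lohéac, Trélat and Zuazua [9] proved constrained controllability in large time and the existence of a waiting time. Pighin and Zuazua [11] treated semilinear equations. They also gave a counterexample, based on instability, in which the initial datum is not a steady state. The obstruction in Theorem 1.2 occurs between steady states of a stable system.

We borrow several ideas. The feedback $u=-ky$ with $k\to\infty$, and the role of the resulting Dirichlet problem, come from the theory of non-negative stabilization [3, 4]. The first case of Theorem 1.3 is what that theory leads one to expect. Stabilizing before controlling exactly is the scheme of [9, 11], and using the controllability of the heat equation along characteristics is the method of [10]. The minimum in Theorem 1.3 is analogous to Lebeau's formula for damped waves [8].

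To our knowledge, the following points are new:

- a necessary and sufficient condition for joining steady states of (1.1), with the minimal time up to a uniform additive constant;
- the irreversibility caused by inherited size, and its exact threshold under (H4);
- a depletion rate that differs from the decay rate of the harvested semigroup.

Section 2 represents the semigroups as integrals over lineages. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. Section 5 lists some open questions.

## 2. The semigroup of the model and its lineages

Inequalities between functions hold almost everywhere. Inequalities between operators refer to their action on non-negative functions.

The Neumann heat kernel is continuous and positive on $\overline\Omega\times\overline\Omega$ at positive times. Hence for each $r>0$ there is $h_r\ge1$ such that
$$
h_r^{-1}\bar f\le e^{t\Delta}f\le h_r\bar f\qquad(f\ge0,\ t\ge r).\tag{2.1}
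$$
We write $h=h_1$.

For a finite union of intervals $J\subset[0,t]$, let $H_k^J(t)$ be the solution operator, from time $0$ to time $t$, of
$$w'=\Delta w-k\mathbf 1_J\mathbf 1_\omega w.$$
It is a product of factors $H_k(r)$ and $e^{r\Delta}$. It is positive and decreases when $k$ or $J$ increases. We denote its limit by $H_\infty^J(t)$. For $k\le\infty$, the number
$$P_k(J)=\overline{H_k^J(t)1}$$
depends only on the successive lengths of the intervals of $J$ and of the gaps between them.

**Lemma 2.1.**

(i) *The operators $H_\infty(r)$, $r>0$, are compact, and $H_k(r)\to H_\infty(r)$ in operator norm, locally uniformly in $r>0$. In particular, $H_\infty$ is norm continuous on $(0,\infty)$.*

(ii) *There are $\lambda>0$ and $\psi\not\equiv0$, with $0\le\psi\le1$, such that $H_k^J(t)\psi\ge e^{-\lambda t}\psi$ for all $J$, $t$ and $k\le\infty$.*

(iii) *There is $q\in(0,1)$, depending only on $\Omega,\omega,\ell,\kappa$, such that $H_{\kappa+1}(\ell)\le qH_\kappa(\ell)$.*

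*Proof.* (i) The kernels of $H_k(1)$ are bounded and decrease with $k$, so they converge in Hilbert–Schmidt norm. These operators are non-negative self-adjoint contractions, and $H_k(r)=H_k(1)^r$. The claim follows from the continuous functional calculus, because $r\mapsto x^r$ is continuous from $(0,\infty)$ to $C([0,1])$.

(ii) Take the first Dirichlet eigenpair $(\lambda,\psi)$ of a ball compactly contained in $\Omega\setminus\overline\omega$. Extend $\psi$ by zero and apply the maximum principle in the ball.

(iii) For $f\ge0$, Duhamel's formula and (2.1) give
$$
H_\kappa(\ell)f-H_{\kappa+1}(\ell)f\ge e^{-(\kappa+1)\ell}\int_{\ell/3}^{2\ell/3}e^{(\ell-r)\Delta}\mathbf 1_\omega e^{r\Delta}f\,dr\ge c\bar f\ge c\,h_\ell^{-1}H_\kappa(\ell)f.\qquad\square
$$

System (1.1) defines a positive $C_0$-semigroup on $K$, obtained by integration along characteristics [13, Section 2], [15]. Each $\mathbf U_k$ is a bounded perturbation of it. Put
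$$
\pi_i(r)=\exp\Big(-\int_0^r\mu_i\Big),\qquad \pi(a,\sigma)=\frac{\pi_1(a)\pi_2(\sigma+a)}{\pi_2(\sigma)}\le1.
$$
The *births* of $y(t)=\mathbf U_k(t)f$ are
$$
b(\sigma,t)=\int_R\beta(a,s,\sigma)\,y(\cdot,a,s,t)\,da\,ds,\qquad \|b(\sigma,t)\|_{L^2(\Omega)}\le C\|y(t)\|_K.\tag{2.2}
$$
With $\sigma=s-a$, we have
$$
y(\cdot,a,s,t)=\begin{cases}
\dfrac{\pi_1(a)\pi_2(s)}{\pi_1(a-t)\pi_2(s-t)}\,H_k^{J}(t)f(\cdot,a-t,s-t),&t<\min\{a,s\},\\[6pt]
\pi(a,\sigma)\,H_k^{I(\sigma)\cap(0,a)}(a)\,b(\sigma,t-a),&a<\min\{s,t\},\\[2pt]
0,&\text{otherwise}.
\end{cases}\tag{2.3}
$$
In the first line, $J$ is the set of times at which the characteristic lies in $\mathcal O$.

A *lineage* of duration $t$ is a path $\gamma$ in $[0,A)\times[0,S)$ that moves with velocity $(1,1)$, except at finitely many jumps. Each jump goes from a point $(a',s')$ to a point $(0,\sigma)$ with $\beta(a',s',\sigma)>0$. The straight pieces are the *individuals* of the lineage. We put $J(\gamma)=\{r:\gamma(r)\in\mathcal O\}$.

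Every individual lasts less than $A$, and consecutive jumps are more than $\hat a$ apart. By (1.2), we have the following property.

**(G)** An individual that is born and reproduces within the lineage visits $\mathcal O$ during exactly one interval, whose length lies in $[\ell,A]$.

**Lemma 2.2.** *For $t>0$ and almost every $(a,s)$, there is a finite non-negative measure $W=W_{t,a,s}$ on the lineages of duration $t$ ending at $(a,s)$ such that*
$$
\mathbf U_k(t)f(\cdot,a,s)=\int H_k^{J(\gamma)}(t)f(\cdot,\gamma(0))\,dW(\gamma)\qquad(0\le k\le\infty).\tag{2.4}
$$
*The measure does not depend on $k$ or $f$. If harvesting is applied only during a time interval $\Theta$, the formula holds with $J(\gamma)\cap\Theta$.*

*Proof.* Insert (2.2) in the second line of (2.3) and repeat. The process stops after at most $1+t/\hat a$ substitutions. On the lineages with a given number of jumps, $W$ is the product of the survival factors and of one factor $\beta(a',s',\sigma)\,da'\,ds'$ for each jump. The case $k=\infty$ follows by monotone convergence. $\square$

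In particular, $\mathbf U(t)=e^{t\Delta}\mathbf V(t)$, so that
$$
h^{-1}\mathbf V(t)\bar f\le\mathbf U(t)f\le h\,\mathbf V(t)\bar f\qquad(f\ge0,\ t\ge1).\tag{2.5}
$$
For $g\in\mathcal S_\kappa$, Duhamel's formula reads
$$g=\mathbf U_\kappa(t)g+\int_0^t\mathbf U_\kappa(r)\,m(u_g+\kappa g)\,dr.$$
Therefore
$$
\mathbf U_\kappa(t)g\le g,\qquad \mathbf U(t)g\le e^{\kappa t}g.\tag{2.6}
$$
Combining (2.5) and (2.6), we obtain
$$
f\ge0,\quad \bar f\le\Lambda\bar g\quad\Longrightarrow\quad \mathbf U(1)f\le h^2e^\kappa\Lambda\,g.\tag{2.7}
$$

## 3. Non-negative trajectories and the minimal time

### 3.1. A lower bound

**Proposition 3.1.** *If $y\ge0$ solves (1.1) with $u\in L^2(Q_1\times(0,T))$, then $y(T)\ge\mathbf U_\infty(T)y_0$.*

*Proof.* Put $\Phi_k(f)=\int_0^T\mathbf U_k(T-t)\,mf(t)\,dt$. Then
$$
y(T)=\mathbf U_k(T)y_0+\Phi_k(u+ky)\ge\mathbf U_k(T)y_0-\Phi_k(|u|).
$$
Let $w$ be the solution with zero initial datum and control $1$. It is positive in $Q_1\times(0,T)$, and $w(T)=\Phi_k(1+kw)\ge k\Phi_k(w)$. For every $n$ we get
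$$
\Phi_k(|u|)\le\frac nk\,w(T)+\Phi_0\big((|u|-nw)_+\big).
$$
Letting $k\to\infty$ and then $n\to\infty$ shows that $\Phi_k(|u|)\to0$ in $K$. $\square$

### 3.2. Null controls dominated by the free evolution

We use the null controllability of the Neumann heat equation [6]. For every non-empty open $\omega_0\subset\Omega$ and every $T'>0$, a bounded linear map $L^2(\Omega)\to L^2(\omega_0\times(0,T'))$ assigns a null control to each initial datum. A standard cut-off argument (see [5]) improves this as follows.

**Lemma 3.1.** *There are $C_1\ge1$, depending only on $\Omega,\omega,\ell$, and a linear map $f\mapsto v_f$ on $L^2(\Omega)$ with the following properties. We have $\|v_f\|_{L^\infty(\omega\times(0,\ell))}\le C_1\|f\|_{L^1}$. The solution of $w'-\Delta w=\mathbf 1_\omega v_f$, $w(0)=f$, satisfies*
$$
w(\ell)=0,\qquad |w(r)|\le C_1e^{r\Delta}|f|\quad(0\le r\le\ell).
$$

*Proof.* Fix $\omega_0\Subset\omega$, and $\chi\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$. Let $\tilde w$ start from $f$, evolve freely up to time $\ell/3$, and be driven to zero at time $2\ell/3$ from $\omega_0$. Then $\|\tilde w\|_{L^2(\Omega\times(\ell/6,\ell))}\le C\|f\|_{L^1}$.

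Take a smooth $\zeta(r)$ equal to $1$ for $r\le\ell/3$ and to $0$ for $r\ge2\ell/3$. Put $D=\tilde w-\zeta e^{r\Delta}f$ and $w=\tilde w-\chi D$. Then $w(0)=f$, $w(\ell)=0$, and
$$
w'-\Delta w=\chi\zeta'e^{r\Delta}f+2\nabla\chi\cdot\nabla D+D\,\Delta\chi=:v_f.
$$
This function is supported in $\omega\times[\ell/3,2\ell/3]$. Near the support of $\nabla\chi$, the function $\tilde w$ solves the homogeneous heat equation. Interior regularity therefore gives $\|v_f\|_\infty\le C\|f\|_{L^1}$. Finally,
$$|w(r)|\le e^{r\Delta}|f|+\ell\|v_f\|_\infty\mathbf 1_{\{r\ge\ell/3\}},$$
and (2.1) concludes the proof. $\square$

**Proposition 3.2.** *For every $z_0\in L^\infty(\Omega\times R)$, there is a bounded control $v$ for which the solution $z$ of (1.1) with datum $z_0$ satisfies*
$$
z(2A)=0,\qquad |z(t)|\le C_1\mathbf U(t)|z_0|\quad(0\le t\le2A).
$$

*Proof.* We do not control the individuals present at time $0$. Let $b(\sigma,t')$ be the births that they produce. This function is bounded and vanishes for $t'\ge A$. Its modulus is at most the births of $\mathbf U(t')|z_0|$.

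Consider the characteristic starting from $(0,\sigma)$ at time $t'>0$, with $0<\sigma<S-\hat a$, and let $\alpha=\inf I(\sigma)$. At the ages $a\in(\alpha,\alpha+\ell)$ we apply the control
$$\pi(a,\sigma)\,v_f(\cdot,a-\alpha),\qquad f=e^{\alpha\Delta}b(\sigma,t').$$
By (1.2), this control is supported in $Q_1$, and the density on this characteristic vanishes from age $\hat a$ on. The cohorts $\sigma\ge S-\hat a$ never exceed that age.

Thus no individual born after time $0$ reproduces. Hence $b$ gives all the births, and the function so constructed solves (1.1). It vanishes at time $2A$. On each characteristic issued from a birth, Lemma 3.1 gives $|z|\le C_1\pi(a,\sigma)e^{a\Delta}|b(\sigma,t')|$. By (2.3), this is the required bound. On the initial individuals the bound is immediate. $\square$

**Proposition 3.3.** *Let $g\in\mathcal S_\kappa$, $\Lambda\ge1$ and $0\le y_0\le\Lambda g$. Then $T_{\min}(y_0,g)\le C_2(1+\log\Lambda)$, where $C_2$ depends only on $\Omega,\omega,A,\ell,\kappa$.*

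*Proof.* **Step 1: approaching the target.** In a lineage of duration $2A$, the last individual but one is born and reproduces. By (G), Lemma 2.1(iii), (2.4) and (2.6),
$$
\mathbf U_{\kappa+1}(2A)g\le q\,\mathbf U_\kappa(2A)g\le qg.\tag{3.1}
$$
Apply the feedback $u=u_g-(\kappa+1)(y-g)$. It gives
$$
y(t)=\big(g-\mathbf U_{\kappa+1}(t)g\big)+\mathbf U_{\kappa+1}(t)y_0\ge0,\qquad |y(t)-g|\le\Lambda\,\mathbf U_{\kappa+1}(t)g.
$$
The control is bounded, and $|y(2jA)-g|\le\Lambda q^jg$. Let $j\ge0$ be the least integer with $\Lambda q^j\le C_1^{-1}e^{-2\kappa A}$.

**Step 2: reaching the target.** Apply Proposition 3.2 to $z_0=y(2jA)-g$, and use the control $u_g+v$. By (2.6),
$$|z(t)|\le e^{-2\kappa A}\mathbf U(t)g\le g\qquad(0\le t\le2A).$$
Hence $y=g+z$ stays non-negative and equals $g$ at time $2(j+1)A$. $\square$

### 3.3. Proof of Theorem 1.1

We must imitate an infinite harvesting effort by a finite one. The loss has to be a factor that does not grow with the number of generations.

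**Lemma 3.2.** *For every $t>0$ there is $k<\infty$ such that, for all $f\ge0$ independent of $x$,*
$$
\overline{\mathbf U_k(t+2A)f}\le2\;\overline{\mathbf U(A)\mathbf U_\infty(t)\mathbf U(A)f}.
$$

*Proof.* Let $\gamma$ be a lineage of duration $t+2A$, and put $J=J(\gamma)$ and $J''=J\cap[A,t+A]$. By Lemma 2.2, it suffices to find $k$, independent of $\gamma$, such that $P_k(J)\le2P_\infty(J'')$.

Every individual that meets the time interval $[A,t+A]$ is born and reproduces within $\gamma$. Let $J'$ be the union of the visits of these individuals to $\mathcal O$, so that $J''\subset J'\subset J$. By (G), the set $J'$ is a union of at most $(t+2A)/\hat a$ intervals, with lengths in $[\ell,A]$. Replacing the factors one at a time gives
$$
P_k(J')-P_\infty(J')\le\frac{t+2A}{\hat a}\sup_{\ell\le r\le A}\|H_k(r)-H_\infty(r)\|.
$$
The right side tends to zero by Lemma 2.1(i), whereas $P_\infty(J')\ge e^{-\lambda(t+2A)}\bar\psi$ by Lemma 2.1(ii). For large $k$, we conclude that
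$$P_k(J)\le P_k(J')\le2P_\infty(J')\le2P_\infty(J'').\qquad\square$$

*Proof of Theorem 1.1.* The lower bound in (1.3) is Proposition 3.1. In the rest of the proof, put $f=\mathbf V(1)\bar g_0$. By (2.5),
$$h^{-1}f\le\mathbf U(1)g_0\le hf.$$

**Upper bound.** Suppose that $\mathbf U_\infty(t)g_0\le g_1$, and take $k$ from Lemma 3.2. Let the system evolve freely for one unit of time, then apply $u=-ky$ for a time $t+2A$. The state is non-negative and the control is bounded.

By (2.6), $\mathbf U(A)f\le he^{\kappa(A+1)}g_0$. Hence
$$
\bar y(t+2A+1)\le2h\,\overline{\mathbf U(A)\mathbf U_\infty(t)\mathbf U(A)f}\le2h^2e^{\kappa(2A+1)}\bar g_1.
$$
After one more unit of free evolution, (2.7) gives $y\le2h^4e^{2\kappa(A+1)}g_1$. Proposition 3.3 now yields (1.3).

**Sufficiency of (1.4).** If (1.4) holds, then $\mathbf U(t+1)g_0\le C'g_1$ by (2.7), and Proposition 3.3 applies.

**Necessity of (1.4).** Suppose that $g_1$ is reached at time $T$. By (2.6), $g_0\ge h^{-1}e^{-\kappa}\psi f$. Proposition 3.1, formula (2.4) and Lemma 2.1(ii) give
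$$
g_1\ge\mathbf U_\infty(T)g_0\ge h^{-1}e^{-\kappa-\lambda T}\,\psi\,\mathbf V(T+1)\bar g_0.
$$
Averaging over $\Omega$ gives (1.4). $\square$

**Remark 3.1.** Let $g$ be a bounded non-negative steady state with bounded control, and suppose that $g\ge\delta>0$ on $Q_1$. Then every bounded $y_0\ge0$ can be steered to $g$ with $y\ge0$.

Indeed, $g\in\mathcal S_\kappa$ for some $\kappa$, and $e^{\kappa a}\bar g/(\pi_1\pi_2)$ is non-decreasing along cohorts. By (1.2), $\bar g\ge c\pi$ for $a>\hat a$ and $\sigma>0$. For $A\le t\le2A$, the function $\mathbf V(t)\bar y_0$ vanishes for $\sigma<0$ and is at most $C\pi$ for $\sigma>0$. Its births are therefore at most a constant times those of $\bar g$. It follows that $\mathbf V(2A)\bar y_0\le C\bar g$, and we conclude by (2.7) and Proposition 3.3.

## 4. Inherited size

Throughout this section we assume (H1)–(H4). For $g\in\mathcal S_0$, we denote by $b_g(\sigma)$ its births and by $B(\sigma)$ their mean over $\Omega$.

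Since $u_g\ge0$, the quotient $\bar g/(\pi_1\pi_2)$ is non-decreasing along cohorts. Moreover, for $\sigma>0$,
$$
g(\cdot,a,\sigma+a)\ge\pi(a,\sigma)e^{a\Delta}b_g(\sigma),\qquad \bar g(a,\sigma+a)\ge\pi(a,\sigma)B(\sigma),\tag{4.1}
$$
with equality on the cohorts where $u_g=0$. On the negative cohorts where $u_g=0$, we have $g=0$. Hence $B\ge\mathcal GB$, where
$$
\mathcal Gw(\sigma)=\int_0^{S-\hat a}\int_{\hat a}^{\min\{A,S-\sigma'\}}\beta(a,\sigma'+a,\sigma)\,\pi(a,\sigma')\,w(\sigma')\,da\,d\sigma'.
$$

### 4.1. Proof of Theorem 1.2

For a fertile $g$, let $\sigma_g$ be the essential supremum of the maturing cohorts on which $g\not\equiv0$.

**Lemma 4.1.** *Let $g\in\mathcal S_0$ be fertile.*

(i) *The function $B$ is continuous, and $\{B>0\}=[0,F(\sigma_g))$.*

(ii) *We have $F(\sigma_g)\ge\sigma_*$ and $\sigma_g\ge\min\{\sigma_*,S-\hat a\}$. If $g$ is low, then $\sigma_g=\sigma_*$. If $g$ is high, then $\sigma_g>\sigma_*$.*

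(iii) *For every $\delta>0$ there is $c>0$ such that $g\ge c\pi$ on the cohorts $0<\sigma\le\sigma_*-\delta$.*

*Proof.* (i) Continuity follows from that of $\beta$. Once $\bar g$ is positive on a maturing cohort $\sigma$, it stays positive until the end of life. This end occurs at the size $\min\{\sigma+A,S\}$ and at an age above $\hat a$. So the essential supremum of the sizes of parents is $\min\{\sigma_g+A,S\}$, and (H4) gives the claim.

(ii) Put $\sigma_1=F(\sigma_g)$. By (i) and (4.1), $\sigma_g\ge\min\{\sigma_1,S-\hat a\}$. Since $F$ is non-decreasing, and constant on $[S-A,S]$, this gives $\sigma_1\ge F(\sigma_1)$. The function $\sigma-F(\sigma)$ is strictly increasing, so $\sigma_1\ge\sigma_*$. This proves the two inequalities.

If $g$ is low, each occupied maturing cohort is either stocked or fed by births. Hence $\sigma_g\le\max\{\sigma_*,\sigma_1\}=F(\sigma_g)$, which gives $\sigma_g\le\sigma_*$. If $g$ is high, it is non-zero on the stocked cohorts above $\sigma_*$.

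(iii) By (4.1) and (2.1), $b_g\ge h_{\hat a}^{-1}\mathcal GB$. The function $\mathcal GB$ is continuous. It is positive on $[0,\sigma_*)$, because $B$ is and $F(\sigma_*)=\sigma_*$. Apply (4.1) again. $\square$

We also record the following consequence of (H4), obtained by induction on $j\ge1$:
$$
\text{for } t\ge jA,\quad \mathbf U(t)f\text{ is supported in the cohorts }0\le\sigma\le F^j(S),\qquad F^j(S)\to\sigma_*.\tag{4.2}
$$

**Lemma 4.2.** *Let $g\in\mathcal S_0$ be fertile. If $\theta(S)+A>S$, or if $g$ is high, there are $t_0$ and $C$ such that*
$$
\mathbf U(t_0)f\le C\|f\|_K\,g\qquad\text{for all } f\in K,\ f\ge0.
$$

*Proof.* Let $\|f\|_K=1$, and let $b(\sigma,t)$ be the births of $\mathbf V(t)\bar f$. By (2.2), they are bounded on bounded time intervals, uniformly in $f$. It suffices to find $t_1$ such that $b(\sigma,t)\le CB(\sigma)$ for $t_1\le t\le t_1+A$. Indeed, (2.3) and (4.1) then give $\mathbf V(t_1+A)\bar f\le C\bar g$, and (2.7) concludes.

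By Lemma 4.1(ii), we have $\sigma_g>\min\{\sigma_*,S-A\}$. There are two cases.

**Case 1: $\sigma_*<\sigma_g\le S-A$.** Here $F(\sigma_g)>\sigma_*$. By (4.2), for large $t_1$ the births are supported in a fixed compact subset of $\{B>0\}$. The bound follows.

**Case 2: $\sigma_g>S-A$.** By the monotonicity of $\bar g/(\pi_1\pi_2)$, there are $\delta,c>0$ and a set $Z\subset[S-A+2\delta,\,S-\hat a-2\delta]$ of positive measure such that
$$\bar g(s-\sigma',s)\ge c\,\pi_2(s)\qquad(\sigma'\in Z,\ S-\delta<s<S).$$
The corresponding ages stay in a compact subset of $(\hat a,A)$, where $p$ is bounded below. Thus
$$
B(\sigma)\ge c'\int_{S-\delta}^S\phi(s,\sigma)\pi_2(s)\,ds.
$$
For $A\le t\le2A$ and $a>\hat a$, formula (2.3) gives $\mathbf V(t)\bar f\le C\pi_2(s)/\pi_2(S-\hat a)$. Hence
$$
b(\sigma,t)\le C'\int_0^S\phi(s,\sigma)\pi_2(s)\,ds.
$$
If $\sigma\ge\theta(S-\delta)$, the two integrals coincide. On $[0,\theta(S-\delta)]$, the function $B$ is bounded below by Lemma 4.1(i). So $t_1=A$ works. $\square$

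The next lemma says that, when $\sigma_*\le S-A$, extreme individuals have only extreme ancestors. Put $Z_\eta=(\sigma_*-\eta,\sigma_*]$.

**Lemma 4.3.** *Assume $\theta(S)+A\le S$, and let $t,\eta>0$. For all sufficiently small $\eta'>0$, the following statements hold.*

(i) *If a parent of cohort $\sigma'\le\sigma_*$ has a child of cohort in $Z_{\eta'}$, then $\sigma'\in Z_\eta$ and the age of the parent exceeds $A-\eta$.*

(ii) *Let a lineage of duration at most $t$ start outside the cohorts $(\sigma_*,S-\hat a)$ and end in $Z_{\eta'}$. Then all its individuals belong to $Z_\eta$, and all its jumps start from ages above $A-\eta$.*

(iii) *If $g$ is low, then $\mathbf U(t)g=g$ on the cohorts $Z_{\eta'}$. Here the smallness of $\eta'$ also depends on $g$.*

*Proof.* (i) We have $\sigma_*=\theta(\sigma_*+A)$. The age $a'$ of the parent therefore satisfies
$$\theta(\sigma'+a')>\theta(\sigma_*+A)-\eta'.$$
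Since $\theta$ is continuous and strictly increasing, $(\sigma_*-\sigma')+(A-a')$ tends to zero with $\eta'$.

(ii) If the lineage has a jump, its first individual is maturing and so has cohort at most $\sigma_*$. The same bound holds for all its descendants, because $F(\sigma')\le\sigma_*$ for $\sigma'\le\sigma_*$. Apply (i) backwards, at most $1+t/\hat a$ times.

(iii) We have $g-\mathbf U(t)g=\int_0^t\mathbf U(r)mu_g\,dr$. Apply (ii) with $\eta$ smaller than the number $\delta$ of Definition 1.2. No lineage of duration at most $t$ goes from a stocked cohort to $Z_{\eta'}$, so the integral vanishes there by (2.4). $\square$

*Proof of Theorem 1.2.* Lemma 4.2 and criterion (1.4) prove part 1, as well as the case where $g_1$ is high. Let $B_0$ and $B_1$ be the mean births of $g_0$ and $g_1$.

**The initial state is low.** By Lemma 4.1, $B_0=0$ on $[\sigma_*,S]$, while $B_1>0$ on $[0,\sigma_*)$. By Lemma 4.3(i), the parents of the cohorts near $\sigma_*$ are not stocked. We can thus choose $\eta'>0$ such that
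$$B_0=\mathcal GB_0\ \text{ on }Z_{\eta'},\qquad \|\beta\|_\infty A\eta'<1.$$
Choose $C$ with $B_0\le CB_1$ on $[0,\sigma_*-\eta']$. The function $w=(B_0-CB_1)_+$ vanishes outside $Z_{\eta'}$. Since $B_1\ge\mathcal GB_1$, it satisfies $w\le\mathcal Gw$. Therefore
$$\|w\|_\infty\le\|\beta\|_\infty A\eta'\,\|w\|_\infty,$$
and $w=0$.

By (2.6), the births of $\mathbf V(t)\bar g_0$ are at most $B_0$, hence at most $CB_1$. Formulas (2.3) and (4.1) give $\mathbf V(A)\bar g_0\le C\bar g_1$, which is (1.4).

**The initial state is high and the target is low.** Suppose that $T_{\min}(g_0,g_1)<\infty$. By (1.4) and (2.7), $\mathbf U(t)g_0\le Cg_1$ for some $t$. Together with Lemma 4.2 for $g_0$, this gives $t_2$ and $C$ such that
$$\mathbf U(t_2)f\le C\|f\|_K\,g_1\qquad\text{for all } f\ge0.$$
Let $f_\eta$ be the restriction of $g_1$ to the cohorts $Z_\eta$. The state $g_1$ vanishes on the cohorts $(\sigma_*,S-\hat a)$. So Lemma 4.3(ii) and (iii) give, on $Z_{\eta'}$,
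$$
g_1=\mathbf U(t_2)g_1=\mathbf U(t_2)f_\eta\le C\|f_\eta\|_K\,g_1.
$$
By Lemma 4.1(iii), $g_1$ is positive there. Thus $C\|f_\eta\|_K\ge1$ for every $\eta>0$, which is impossible as $\eta\to0$. $\square$

### 4.2. Proof of Theorem 1.3

Put
$$N(t)=\inf\{c\ge0:\ \mathbf U_\infty(t)g\le cg\}.$$
This function is submultiplicative and bounded by $1$, so the limit
$$\rho(g)=-\lim_{t\to\infty}\tfrac1t\log N(t)$$
exists. It is positive by (3.1). Since $\tau(Mg,g)=\inf\{t:N(t)\le1/M\}$, Theorem 1.1 gives
$$
\frac{T_{\min}(Mg,g)}{\log M}\longrightarrow\frac1{\rho(g)}.
$$
It remains to compute $\rho(g)$.

Suppose first that Lemma 4.2 applies. Using $\mathbf U_\infty(t_0)\le\mathbf U(t_0)$ at the end, and then at the beginning, of the time interval, we get
$$
N(t+t_0)\le C\|\mathbf U_\infty(t)\|,\qquad \|\mathbf U_\infty(t+t_0)\|\le CN(t).
$$
Hence $\rho(g)=\rho_\infty$.

From now on $g$ is low. Lemma 2.1(ii) gives $E\psi\ge e^{-\lambda A}\psi$, so $\rho_*\le\lambda<\infty$. We show in three steps that $\rho(g)=\min\{\rho_\infty,\rho_*\}$.

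**Step 1: $\rho(g)\le\rho_*$.** Put $f=\mathbf V(1)\bar g$, so that $f\le hg$. Fix an integer $j$, let $t=jA$, and take $0<\eta<\min\{\sigma_*,A/(j+1)\}$.

On the cohorts $Z_{\eta'}$, with $\eta'$ small, Lemma 4.3(iii) gives $\mathbf V(t)f=\bar g>0$. By (2.4), at these points,
$$
hN(t)\,\bar g\ge\overline{\mathbf U_\infty(t)f}=\int P_\infty(J(\gamma))f(\gamma(0))\,dW(\gamma)\ge\bar g\,\inf_\gamma P_\infty(J(\gamma)).
$$
The infimum is over the lineages described in Lemma 4.3(ii). Each has at most $j+2$ individuals.

Extend the first individual back to its birth and the last one forward to age $A$. This enlarges $J(\gamma)$ to a union of $n\le j+2$ intervals. As $\eta\to0$, their lengths tend to $\ell_*$ and the gaps tend to $A-\ell_*$, uniformly in $\gamma$. By Lemma 2.1(i), the value of $P_\infty$ on the enlarged set tends to $\overline{E^n1}\ge\overline{E^{j+2}1}$. Therefore
$$hN(jA)\ge\overline{E^{j+2}1}.$$
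Since $E\le e^{A\Delta}$ has a bounded kernel, we also have
$$\operatorname{spr}(E)^{j+4}\le\|E^{j+4}\|\le C\,\overline{E^{j+2}1}.$$
Letting $j\to\infty$ proves the step.

**Step 2: $\rho(g)\le\rho_\infty$.** Let $0<\rho<\rho(g)$. For a set $Z$ of cohorts, let $\Pi_Z$ be the restriction to $Z$. By (2.2) and (2.3),
$$
\|\Pi_Z\mathbf U(A)\|\le C|Z|^{1/2}.\tag{4.3}
$$
Write $\Pi_+=\Pi_{(\sigma_*,S)}$. The ancestors of a cohort above $\sigma_*$ are above $\sigma_*$, so $\Pi_+\mathbf U(t)=\Pi_+\mathbf U(t)\Pi_+$. By (4.2) and (4.3),
$$
\|\Pi_+\mathbf U((j+1)A)\|\le C\,|F^{j+1}(S)-\sigma_*|^{1/2}\,\|\Pi_+\mathbf U(jA)\|.
$$
These norms decay faster than any exponential. Fix $t_0=jA\ge A+1$, and then $\delta>0$, such that
$$
\|\Pi_+\mathbf U(t_0)\|+\|\Pi_{Z_\delta}\mathbf U(t_0)\|\le\tfrac12e^{-\rho t_0}.
$$

Let $f\ge0$. The function $\mathbf U(t_0)f$ vanishes on the negative cohorts. On the cohorts $0<\sigma\le\sigma_*-\delta$, formulas (2.3), (2.5) and Lemma 4.1(iii) give
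$$\mathbf U(t_0)f\le C\|f\|_K\,\pi\le C'\|f\|_K\,g.$$
Applying $\mathbf U_\infty(t)$ to this decomposition, we obtain
$$
\|\mathbf U_\infty(t+t_0)\|\le CN(t)+\tfrac12e^{-\rho t_0}\|\mathbf U_\infty(t)\|.
$$
Since $e^{\rho t}N(t)$ is bounded, so is $e^{\rho t}\|\mathbf U_\infty(t)\|$. Hence $\rho\le\rho_\infty$.

**Step 3: $\rho(g)\ge\min\{\rho_\infty,\rho_*\}$.** Let $0<\rho<\min\{\rho_\infty,\rho_*\}$, and put
$$E(a,\sigma)=H_\infty^{I(\sigma)\cap(0,a)}(a).$$
Near $(A,\sigma_*)$, this operator has the form $e^{r_3\Delta}H_\infty(r_2)e^{r_1\Delta}$, where the $r_i$ depend continuously on $(a,\sigma)$ and $r_2\ge\ell$. The middle factor is compact and norm continuous. The outer factors are self-adjoint and strongly continuous. So $E(a,\sigma)$ is norm continuous at $(A,\sigma_*)$.

By a cyclic permutation of the factors, $E(A,\sigma_*)$ has spectral radius $e^{-\rho_*A}<e^{-\rho A}$. There are therefore an equivalent norm $\|\cdot\|_*$ on $L^2(\Omega)$ and $\eta\in(0,\sigma_*)$ such that
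$$
\|E(a,\sigma')\|_*\le e^{-\rho a}\qquad(A-\eta<a<A,\ \sigma'\in Z_\eta).\tag{4.4}
$$
Decrease $\eta$ so that $u_g=0$ on $Z_\eta$, and take $\eta'$ from Lemma 4.3(i).

Let $b(\sigma,t)$ be the births of $\mathbf U_\infty(t)g$, so that $0\le b(\sigma,t)\le b_g(\sigma)$. We claim that
$$
\|b(\sigma,t)\|_*\le Ce^{-\rho t}B(\sigma)\qquad\text{for all }\sigma\text{ and }t>0.\tag{4.5}
$$

- For $\sigma\ge\sigma_*$, both sides vanish.
- For $\sigma\le\sigma_*-\eta'$, the claim follows from (2.2), the inequality $\rho<\rho_\infty$, and the lower bound on $B$.
- For $\sigma\in Z_{\eta'}$ and $t\le A$, the parents lie in $Z_\eta$ and are older than $\hat a$. There $g\le h_{\hat a}\bar g$, by the equality case of (4.1). Hence $b(\sigma,t)\le h_{\hat a}B(\sigma)$.

Fix $C$ so that (4.5) holds in these three ranges. For $\sigma\in Z_{\eta'}$ and $t>A$, formula (2.3) gives
$$
b(\sigma,t)=\iint\beta(a,\sigma'+a,\sigma)\,\pi(a,\sigma')\,E(a,\sigma')\,b(\sigma',t-a)\,da\,d\sigma'.
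$$
By Lemma 4.3(i), only the range in (4.4) contributes. If (4.5) holds up to time $t-\hat a$, then
$$
\|b(\sigma,t)\|_*\le Ce^{-\rho t}\,\mathcal GB(\sigma)\le Ce^{-\rho t}B(\sigma).
$$
Induction in steps of length $\hat a$ proves (4.5).

For $t\ge A$, formulas (2.3), (4.5) and (4.1) give $\overline{\mathbf U_\infty(t)g}\le Ce^{-\rho t}\bar g$. By (2.7),
$$\mathbf U_\infty(t+1)g\le\mathbf U(1)\mathbf U_\infty(t)g\le C'e^{-\rho t}g.$$
Thus $\rho(g)\ge\rho$. This completes the proof. $\square$

## 5. Further comments and open problems

### 5.1. The threshold case

When $\theta(S)+A=S$, Lemma 4.1 shows that low and high states produce exactly the same range $[0,\theta(S))$ of newborn sizes. The transfer from a high state to a low one is still impossible. So the obstruction cannot always be read from the range of newborn sizes.

### 5.2. Non-negative controls

If $g$ is low, no control $u\ge0$ steers $2g$ to $g$, even when the free system is exponentially stable. Indeed, Lemma 4.3(iii) gives $y(T)\ge2\mathbf U(T)g=2g$ on the cohorts just below $\sigma_*$.

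### 5.3. Open problems

- **Intermediate states.** A state stocked on cohorts that accumulate at $\sigma_*$ from below, and on no maturing cohort above it, is neither low nor high. Theorem 1.1 applies to such states, but we have not computed their depletion rate.
- **Escaping cohorts.** Without the geometric part of (H3), Proposition 3.1 and the necessity of (1.4) still hold. Our proof of sufficiency does not.
- **Unbounded effort.** Theorem 1.1 does not cover targets for which $u_g/g$ is unbounded below. It also gives no uniform bound on the controls.

## 6. Conclusion

Under (H1)–(H3), one steady state with bounded harvesting effort can be joined to another exactly when its free descendants are eventually dominated by a multiple of the target. Up to a uniform constant, the minimal time is the time needed for the population that avoids the control region to fall below the target.

When size is inherited as in (H4), the sign of $\theta(S)+A-S$ separates two regimes for fertile stocked states. If it is positive, all transfers are possible. Otherwise, transfers from high to low states are impossible, and a single extreme lineage can set the speed at which a low state is depleted.
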